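# The Critical Width for Asymptotic Normality of Nonparametric Neural Network Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and White (1999) showed that a single hidden layer artificial neural network (ANN) can estimate a regression function at the rate $o_P(n^{-1/4})$ in every dimension. From this they inferred root-$n$ asymptotic normality for plug-in estimates of smooth functionals. The underlying sieve argument perturbs the fitted network in the direction of the Riesz representer, although a network that uses all its hidden units need not admit such a perturbation. Later work has imposed high-level conditions on the sieve, debiased the estimator, or passed to convex or kernel models.

In this paper we determine how many hidden units the plug-in estimator needs. Consider least squares with step ($k=0$), ReLU ($k=1$) or ReLU$^k$ units, uniform inputs on the $d$-sphere, and Gaussian errors. The critical width is
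$$r_n^*=(n/\log n)^{d/(2d+2k+1)},$$
which for step units is exactly the order prescribed by Chen and White. Above a constant multiple of $r_n^*$, one fitted network gives efficient estimates of all smooth functionals, uniformly over targets. Below another constant multiple, the worst-case plug-in error with $r$ units has exact order $r^{-1-(2k+1)/(2d)}$, which is at least of order $(\log n/n)^{1/2}$. Root-$n$ consistency then fails even for a fixed $C^\infty$ target and a fixed linear functional with a $C^\infty$ representer. It fails at widths where the network converges at the rate $o_P(n^{-1/4})$.

We also prove asymptotic normality for arbitrary input distributions and $\beta$-mixing data whenever $r_n/n^{d/(2d+2k+1)}\to\infty$. For any VC class of units with VC products, $\sqrt n$ units suffice. These two results require only that the fit cannot be improved by exchanging one hidden unit.

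## 1. Introduction

The simplest way to learn about a feature $\gamma(\theta_o)$ of an unknown function is to fit a network $\hat\theta_n$ and report $\gamma(\hat\theta_n)$. Chen and White (1999), henceforth CW, set out to justify the resulting inference. Using an approximation theorem of Makovoz (1996), they sharpened Barron's (1994) rate to $o_P(n^{-1/4})$. They then appealed to the sieve theory of Shen (1997) and Chen and Shen (1998).

That theory needs more than a rate. The score at $\hat\theta_n$ in the direction of the Riesz representer $v^*$ must be $o_P(n^{-1/2})$. For a linear sieve, one proves this by comparing $\hat\theta_n$ with $\hat\theta_n+\varepsilon v_n^*$, where $v_n^*$ approximates $v^*$. For a network, this comparison requires additional hidden units. The estimator may have none to spare, and its own units need not come close to spanning $v^*$.

The subsequent literature has dealt with this step in several ways. Chen, Liao and Wang (2023) study nonlinear sieves under high-level conditions. Farrell, Liang and Misra (2021) add an estimated influence function. Yan, Chen and Yao (2025) point out the difficulty with the network's tangent space and turn to overparameterized networks. For convex classes whose norm bound exceeds the norm of the target, plug-in efficiency is known (Nickl, 2007; Qiu, Luedtke and Carone, 2021). To our knowledge, it has not been determined at which widths the finite network of CW is valid for inference.

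Our answer rests on the value of one hidden unit. Put $\alpha=k+1/2$ and $\eta_r=r^{-1-\alpha/d}$. We show that a fitted network with $r$ units can always give up one of them at a cost of order $n\eta_r^2$ in log-likelihood, and that this order is sharp. There are three regimes.

1. If $n\eta_r^2\to0$, a unit costs almost nothing. One spare unit is enough to control the score in every direction of bounded variation norm (Theorems 3.1 and 4.1).
2. If $n\eta_r^2$ is at most a small multiple of $\log n$, it pays to spend units on large fluctuations of the noise. These occur throughout the space of hidden weights. The fitted units therefore become dense, and the score is again negligible (Theorem 4.4(a)).
3. If $n\eta_r^2$ exceeds a large multiple of $\log n$, a region of hidden weights in which the target has little mass receives only a bounded number of units. Functionals attached to that region are then estimated as exactly zero (Theorem 4.4(b)).

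Thus the order of width prescribed by CW is critical, and the validity of inference depends on its constant. In particular, a rate of $o_P(n^{-1/4})$ together with smoothness does not imply asymptotic normality.

Several ideas come from earlier work. Slack in the norm bound is used as in the convex case cited above. Dropping a small coefficient to make room for a new one appears in Shalev-Shwartz, Srebro and Zhang (2010). Local polynomial approximation of units goes back to Matoušek (1996), Siegel (2023) and Siegel and Xu (2024), and the spherical model follows Bach (2017). The third regime is analyzed by adapting the interior estimates of Nitsche and Schatz (1974) to a mesh chosen by the data. The failure there is akin to the post-selection effects described by Leeb and Pötscher (2005).

Section 2 gives the approximation results. Section 3 gives score bounds and convergence rates. Section 4 establishes asymptotic normality and the critical width. Section 5 concludes, and the proofs are in the Appendix.

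## 2. Degree of Approximation Results: Removing and Adding Hidden Units

Let $A=\{\psi_w:w\in W\}$ be a class of hidden units, with $\psi_w(x)$ jointly measurable and bounded by one in absolute value. For a signed measure $\nu$ on $W$ with total variation $\|\nu\|_1$, put
$$T\nu=\int\psi_w\,d\nu(w),\qquad V(B)=\{T\nu:\|\nu\|_1\le B\}.$$
Let $\mathcal L$ be a finite dimensional space of bounded functions, representing an intercept or direct input-output connections. The ANN sieve is
$$G(r,B)=\Big\{p+\sum_{j=1}^r\beta_j\psi_{w_j}:\ p\in\mathcal L,\ w_j\in W,\ \sum_{j=1}^r|\beta_j|\le B\Big\}.\tag{2.1}$$
We write $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L_2(Q)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $r$.

**Assumption W:** *There are numbers $a_m\in(0,1]$ such that, for every probability measure $Q$, some subspace of $L_2(Q)$ of dimension at most $m$ is within distance $a_m$ of every $\psi_w$.*

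This always holds with $a_m=1$. For $r\ge8$ put $\pi_r=a_{\lfloor r/4\rfloor-1}/r$.

**Lemma 2.1:** *Let $r\ge8$, let $\beta_1,\dots,\beta_r$ be nonzero with $\sum|\beta_j|\le B$, and let $w_1,\dots,w_r$ and $Q$ be arbitrary. There is a vector $\beta'$ with a zero coordinate such that $\beta_j\beta_j'\ge0$ for all $j$, $\sum|\beta_j'|=\sum|\beta_j|$, and*
$$\Big\|\sum_j(\beta_j'-\beta_j)\psi_{w_j}\Big\|_Q\le4B\pi_r.$$

Our main example has inputs in the unit ball of $R^{d+1}$, $d\ge1$, and hidden weights in its unit sphere $W=\mathbb S$. For an integer $k\ge0$ let
$$\psi_w(x)=\psi(w^Tx),\qquad\psi(z)=\tfrac12\operatorname{sign}(z)\,z^k.\tag{2.2}$$
Networks with $d$ inputs and biases are obtained by holding the last coordinate of $x$ constant. Let $\mathcal P$ be the space of homogeneous polynomials of degree $k$. Since $\psi(z)=z_+^k-z^k/2$, the choice $\mathcal L=\mathcal P$ gives step networks with an intercept when $k=0$, and ReLU networks with direct connections when $k=1$. Throughout,
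$$\alpha=k+\tfrac12,\qquad s=\alpha+\tfrac d2,\qquad\eta_r=r^{-1-\alpha/d}.$$

**Theorem 2.2:** *The units (2.2) satisfy Assumption W with $a_m\le Cm^{-\alpha/d}$. Hence $\pi_r\le C\eta_r$, where $C$ depends only on $(d,k)$.*

For the rest of this section the inputs lie on $\mathbb S$, $\mu$ is the uniform distribution, and $\|\cdot\|=\|\cdot\|_\mu$. Call a measure or function on $\mathbb S$ *symmetric* if the map $w\mapsto-w$ multiplies it by $(-1)^{k+1}$. Symmetrization preserves $T\nu$ and does not increase $\|\nu\|_1$. We therefore take measures to be symmetric and count an antipodal pair of atoms as one unit.

Call a probability measure $Q$ on $\mathbb S$ *$h$-regular* if
$$Q\{x:|y^Tx|\le\rho\}\le C_0(\rho+h)\quad\text{for all }y\in\mathbb S,\ \rho>0.$$
Constants other than $K$ and $C_1$ below may depend on $C_0$.

The convex move from $\nu$ to $(1-\tau)\nu+\tau\nu_o$ may require infinitely many new units. The next result imitates it with a bounded number.

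**Theorem 2.3:** *There are $K$ and $C_1$, depending only on $(d,k)$, with the following property. Let $\nu$ have finitely many units, let $\nu_o$ be any symmetric measure, and put $D=\|T(\nu_o-\nu)\|$. Let $Q$ be $h$-regular, $z\in L_2(Q)$, and $0<\tau\le\min(1,h^d)$. Then some $\nu'$ with at most $K$ more units than $\nu$ satisfies*
$$\langle z,T(\nu'-\nu)\rangle_Q=\tau\langle z,T(\nu_o-\nu)\rangle_Q,\tag{2.3}$$
$$\|\nu'\|_1\le(1-\tau)\|\nu\|_1+\tau\big(\|\nu_o\|_1+C_1h^{-s}D\big),\tag{2.4}$$
$$\|T(\nu'-\nu)\|_Q\le C\tau h^\alpha\big(\|\nu\|_1+\|\nu_o\|_1+h^{-s}D\big).\tag{2.5}$$

**Corollary 2.4:** *Let $\|\nu_o\|_1\le B_o<B$.*

(a) *Suppose that $\|\nu\|_1\le B$, that $Q$ is $D^{1/s}$-regular, and that $\langle z-T\nu,T(\nu_o-\nu)\rangle_Q\ge D^2/2$. Then some $\nu'$ with at most $K$ more units and $\|\nu'\|_1\le B$ satisfies*
$$\|z-T\nu'\|_Q^2\le\|z-T\nu\|_Q^2-cD^{2+d/s}.$$

(b) *Some element of $G(r,B)$ is within $Cr^{-s/d}=C\sqrt r\,\eta_r$ of $T\nu_o$ in $L_2(\mu)$.*

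(c) *If $\nu_o\ge c_0\mu$ on a cap of radius $c_0$, then every $\nu$ with at most $r$ units has $D\ge c\sqrt r\,\eta_r$.*

The rate in (b) is that of Siegel and Xu (2024). Parts (a) and (c) show that $K$ more units reduce the squared error by at least $c\eta_r^2$. This matches the cost of removing a unit.

## 3. Score Bounds and Convergence Rates for ANN Sieve Extremum Estimators

We return to a general class $A$ satisfying Assumption W. Let $L_n$ be a sample criterion and let $r=r_n\ge8$.

**Assumption 3.1:** *$\theta_o\in\mathcal L+V(B_o)$, where $0<B_o<B$ are fixed.*

**Assumption 3.2:** *$\hat\theta_n\in G(r,B)$, and $L_n(\hat\theta_n)\ge L_n(\theta)$ for every $\theta\in G(r,B)$ that uses at most one hidden unit not used by $\hat\theta_n$.*

**Assumption 3.3:** *There are a probability measure $Q$, a constant $M_o$, and a linear functional $S$ with $S(T\nu)=\int S(\psi_w)\,d\nu(w)$, such that for all $\theta\in G(r,B)$*
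$$L_n(\theta)\ge L_n(\hat\theta_n)+S(\theta-\hat\theta_n)-\tfrac12M_o\|\theta-\hat\theta_n\|_Q^2.$$

Every global maximizer satisfies Assumption 3.2. In Assumption 3.3, $S$ is the score at $\hat\theta_n$, and both $S$ and $Q$ may depend on the data. The assumption covers least squares and logistic regression. It also covers the joint and conditional log-density criteria in CW's Example 3.3, with $\mathcal L=\{0\}$. Put $\|S\|_A=\sup_w|S(\psi_w)|$.

**Theorem 3.1:** *Under Assumptions 3.1–3.3, $S$ vanishes on $\mathcal L$ and*
$$(B-B_o)\|S\|_A\le16M_oB^2\pi_r+S(\hat\theta_n-\theta_o).$$

From now on we consider least squares for $Y_t=\theta_o(X_t)+e_t$. Let $\mu$ be the distribution of $X_t$. The notation $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refers to $\mu$, and the subscript $n$ refers to the empirical distribution $\mu_n$. Then $L_n(\theta)=-\|Y-\theta\|_n^2/2$ and $S(g)=\langle Y-\hat\theta_n,g\rangle_n$. Theorem 3.1 becomes
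$$(B-B_o)\|S\|_A+\|\hat\theta_n-\theta_o\|_n^2\le16B^2\pi_r+\langle e,\hat\theta_n-\theta_o\rangle_n.\tag{3.1}$$

**Assumption 3.4:** (a) *$\{(X_t,e_t)\}$ is stationary and $\beta$-mixing, and $E[e_t\mid X_t]=0$. For some $q>2$ and $\xi>q/(q-2)$, we have $E|e_t|^q<\infty$ and $\beta(j)=O(j^{-\xi})$.*

(b) *The classes $A$ and $\{\psi_w\psi_{w'}\}$ are measurable VC subgraph classes, and $\|\cdot\|$ is a norm on $\mathcal L$.*

**Theorem 3.2:** *Suppose Assumptions 3.1, 3.2 and 3.4 hold and $\sqrt n\,\pi_{r_n}\to0$. Then $\|\hat\theta_n-\theta_o\|=o_P(n^{-1/4})$, and*
$$\sup_v\big|\langle v,\hat\theta_n-\theta_o\rangle-\langle v,e\rangle_n\big|=o_P(n^{-1/2}),\tag{3.2}$$
*where $v$ ranges over $V(1)$ and the unit ball of $\mathcal L$. For a fixed law of $\{(X_t,e_t)\}$, both statements are uniform in $\theta_o$.*

No upper bound on $r_n$ is needed.

## 4. Asymptotic Normality for Plug-in Estimators and the Critical Width

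**Assumption 4.1:** *For some $R<\infty$ and $v^*\in\mathcal L+V(R)$, as $\|\theta-\theta_o\|\to0$ in $\mathcal L+V(B)$,*
$$\gamma(\theta)-\gamma(\theta_o)=\langle v^*,\theta-\theta_o\rangle+O(\|\theta-\theta_o\|^2).$$

**Theorem 4.1:** *Under Assumption 4.1 and the conditions of Theorem 3.2,*
$$n^{1/2}\big(\gamma(\hat\theta_n)-\gamma(\theta_o)\big)\Rightarrow N(0,\sigma_*^2),\qquad\sigma_*^2=\sum_{j=-\infty}^\infty E[v^*(X_0)v^*(X_j)e_0e_j].$$

**Example 4.2:** *Choice of activation.* For the units (2.2), it suffices that $r_n/n^{d/(2d+2k+1)}\to\infty$, whatever the input distribution. A logistic unit with unrestricted weights is an average of step units, so the case $k=0$ covers it as well.

Every bounded VC subgraph class has covering numbers bounded uniformly in $Q$, so we may take $a_m\to0$. Hence $r_n\ge c\sqrt n$ always suffices under Assumption 3.4. This includes bounded units that are themselves deep ReLU networks of fixed size.

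**Example 4.3:** *Semiparametric model.* Let $\theta_o(X_t)=X_{1,t}^Tb_o+g_o(X_{2,t})$. Let the units depend on $X_{2,t}$ only, and let $\mathcal L$ be spanned by a constant and the bounded regressors $X_{1,t}$. Put $U_t=X_{1,t}-E[X_{1,t}\mid X_{2,t}]$ and suppose $\Sigma=E[U_tU_t^T]$ is nonsingular. If each component of $E[X_{1,t}\mid X_{2,t}]$ lies in $V(R)$ up to a constant, then (3.2) gives
$$n^{1/2}(\hat b_n-b_o)=\Sigma^{-1}n^{-1/2}\sum_{t=1}^nU_te_t+o_P(1).$$

We now determine the necessary width in a model with no irregularity in the design or the errors.

**Assumption 4.2:** *The $X_t$ are i.i.d. uniform on $\mathbb S$. The $e_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. The units are given by (2.2), and $\mathcal L$ is $\mathcal P$ or $\{0\}$. The estimator $\hat\theta_n$ is any global least squares estimator over $G(r_n,B)$, where $r_n\to\infty$.*

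When $k=0$ and $\mathcal L=\{0\}$, this is equivalent to ordinary sign units with biases and Cauchy inputs $Z_t\in R^d$. To see this, multiply both $(Z_t,1)/|(Z_t,1)|$ and $Y_t$ by an independent random sign.

**Theorem 4.4:** *Suppose Assumptions 3.1 and 4.2 hold, and put*
$$r_n^*=(n/\log n)^{d/(2d+2k+1)}.$$
*There are constants $0<c_*<c^*<\infty$, depending only on $(d,k,B,B_o,\sigma)$, such that the following hold.*

(a) *If $r_n\ge c^*r_n^*$, then $\|\hat\theta_n-\theta_o\|=o_P(n^{-1/4})$ and (3.2) holds, uniformly in $\theta_o$. Consequently, under Assumption 4.1,*
$$n^{1/2}\big(\gamma(\hat\theta_n)-\gamma(\theta_o)\big)\Rightarrow N(0,\sigma^2\|v^*\|^2).$$

(b) *If $r_n\le c_*r_n^*$, then with probability tending to one, uniformly in $\theta_o$,*
$$\|\hat\theta_n-\theta_o\|\le Cr_n^{-1/2-\alpha/d},\qquad\sup_{v\in V(1)}|\langle v,\hat\theta_n-\theta_o\rangle|\le C\eta_{r_n}.$$
*The second bound is attained. For each $\varepsilon>0$ there are symmetric $C^\infty$ functions $\theta_*,g,v_1,\dots,v_J$, not depending on $n$, such that the targets $\theta_{o,n}=\theta_*+\eta_{r_n}g$ belong to $V(B_o)$ and*
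$$\langle v_l,\theta_{o,n}\rangle=\eta_{r_n}\quad\text{for all }l.$$
*With probability tending to one, $\langle v_l,\hat\theta_n\rangle=0$ for at least $(1-\varepsilon)J$ of the indices $l$.*

(c) *For every sequence $r_n\le c_*r_n^*$, there are a fixed $C^\infty$ target $\theta_o\in V(B_o)$ and a fixed symmetric $C^\infty$ function $v$ such that $n^{1/2}\langle v,\hat\theta_n-\theta_o\rangle$ is not bounded in probability.*

Every symmetric $C^\infty$ function lies in some $V(R)$ by Lemma A below. The functionals in (b) and (c) therefore satisfy Assumption 4.1 with zero remainder. The variance in (a) is the efficiency bound.

In (b) we have $\eta_{r_n}\ge c(\log n/n)^{1/2}$. The worst-case error thus drops by a factor of order $(\log n)^{1/2}$ when the width rises by a constant factor. Below the critical width, intervals of length $O(n^{-1/2})$ around the plug-in estimate have worst-case coverage tending to zero. Yet the network converges at the rate $o_P(n^{-1/4})$ throughout the range
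$$n^{d/(2d+4k+2)}\ll r_n\le c_*r_n^*.$$

The main step for (b) and (c) is a statement about where the global optimizer puts its units. Let $U(y,\rho)$ be the set of points of $\mathbb S$ at distance less than $\rho$ from $y$ or $-y$.

**Proposition 4.5:** *Suppose Assumption 4.2 holds. Let $\theta_o=T\nu_o$, where $\|\nu_o\|_1\le B_o<B$ and $\nu_o\ge c_0\mu$ on a cap of radius $c_0$. There is $c_*>0$, and for each $\rho\in(0,1)$ there is $N(\rho)<\infty$, with the following property. Suppose $r_n\le c_*r_n^*$ and $\nu_o=\nu_1+\nu_2$, where $\nu_1$ vanishes on $U(y,\rho)$ and $\|\nu_2\|_1\le\eta_{r_n}$. Then $\hat\theta_n$ has at most $N(\rho)$ units with nonzero output weight in $U(y,\rho/2)$. This holds with probability tending to one, uniformly in $\nu_o$, $y$ and $\rho$.*

## 5. Conclusion

The validity of plug-in inference with a finite network depends on the likelihood value of one hidden unit. When that value tends to zero, the estimator of CW is asymptotically normal for general designs and dependent data, without debiasing. In the spherical Gaussian model, inference remains valid until the value reaches order $\log n$, and then fails.

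We have not matched the constants $c_*$ and $c^*$. Our proof of necessity also uses the spherical design, so it does not cover the compact supports with nonempty interior that CW assume. The sufficient condition of Theorem 4.1 does cover them.

## 6. Appendix

**Proof of Lemma 2.1:** Let $I$ index the $N=\lceil r/2\rceil$ smallest values of $|\beta_j|$. Each is at most $2B/r$. Put $m=\lfloor r/4\rfloor-1$, and let $\Pi$ be the projection onto the subspace in Assumption W. The space
$$E=\Big\{b\in R^I:\ \sum b_j\Pi\psi_{w_j}=0,\ \sum b_j\operatorname{sign}\beta_j=0\Big\}$$
has dimension at least $N/2$. Let $P$ be the orthogonal projection onto $E$, with columns $P_j$, and put $Hb=\sum b_j(\psi_{w_j}-\Pi\psi_{w_j})$. A projection does not increase the Hilbert–Schmidt norm, so
$$\sum_j\|HP_j\|_Q^2\le Na_m^2,\qquad\sum_jP_{jj}^2\ge(\operatorname{tr}P)^2/N\ge N/4.$$
Hence for some $j$ the vector $b=P_j/P_{jj}\in E$ has $b_j=1$ and $\|\sum b_i\psi_{w_i}\|_Q\le2a_m$.

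Move along $\beta-\tau\operatorname{sign}(\beta_j)b$ until a coordinate first vanishes. This occurs at some $\tau\le|\beta_j|\le2B/r$. Until then the signs and the sum of absolute values are unchanged. □

**Proof of Theorem 2.2:** We use the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14). If a set system has $O(N^d)$ traces on every $N$ points, then under any probability measure at most $C\rho^{-d}$ of its members can have pairwise symmetric differences of measure exceeding $\rho$.

Apply this to the half-spaces $\{w^Tx>0\}$, under the average of $Q$, its reflection through the origin, and the uniform distribution on $\mathbb S$. We obtain $C\rho^{-d}$ points $y$ such that each $w$ has one with
$$|w-y|\le C\rho,\qquad Q\{\operatorname{sign}w^Tx\ne\operatorname{sign}y^Tx\}\le C\rho.$$
Where the signs differ, $|w^Tx|\le C\rho$. So $\psi_w$ is within $C\rho^{k+1/2}$ of $\frac12\operatorname{sign}(y^Tx)(w^Tx)^k$ in $L_2(Q)$. The spaces $\operatorname{sign}(y^Tx)\mathcal P$ together span at most $C\rho^{-d}$ dimensions. □

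Let $|\cdot|_a$ denote the norm of the Sobolev space $H^a(\mathbb S)$. Functions on $\mathbb S$ are identified with densities with respect to the uniform distribution.

**Lemma A:** *Let $\mu$ be uniform and let the units be given by (2.2).*

(i) *There is a positive, invertible, elliptic pseudodifferential operator $\Lambda$ of order $-s$ such that $\langle T\zeta,T\zeta'\rangle=\langle\Lambda\zeta,\Lambda\zeta'\rangle$ for symmetric $\zeta,\zeta'$. For such $\zeta$, $T\zeta$ is orthogonal to $\mathcal P$, and*
$$\|T\zeta\|\asymp|\zeta|_{-s},\qquad|\zeta|_{-2s}\le C\sup_w|\langle\psi_w,T\zeta\rangle|.$$
*Moreover, $T$ is a bijection of the symmetric $C^\infty$ functions.*

(ii) *Let $\rho\le1$. If the derivatives of $\Phi$ of each order $m\le\lceil s\rceil$ are $O(\rho^{-m})$, then $|\int\Phi\,d\zeta|\le C\rho^{-s}\|T\zeta\|$ for symmetric $\zeta$.*

(iii) *When $w\notin U(w',\rho)$, the derivatives of order $m$ of $w\mapsto\langle\psi_w,\psi_{w'}\rangle$ are $O(\rho^{-2m})$.*

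(iv) *Suppose a signed measure $\zeta$ is supported in a cap of radius $\rho\ge h$ and annihilates $\mathcal P$. If $Q$ is $h$-regular, then $\|T\zeta\|_Q\le C\rho^\alpha\|\zeta\|_1$.*

**Proof:** (i) Symmetric distributions contain only spherical harmonics of degree $\ell\equiv k+1\pmod2$. By the Funk–Hecke formula (see Bach, 2017, Appendix D), $T$ multiplies these by
$$\frac{c_{d,k}}{\Gamma\big(1+\frac{k-\ell}2\big)\,\Gamma\big(\frac{k+\ell+d+1}2\big)}\ne0.$$
For $\ell>k$, the absolute value is a constant times $\Gamma(\frac{\ell-k}2)/\Gamma(\frac{\ell+k+d+1}2)$. Let $\Lambda$ have these positive multipliers for all $\ell>k$. For $\ell\le k$, use the absolute multiplier of $T$ at symmetric degrees and 1 at the others.

Stirling's series expands $\Lambda$ asymptotically in the powers $(1-\Delta)^{-(s+j)/2}$, $j\ge0$, with positive leading coefficient. These powers are pseudodifferential operators (Shubin, 2001, Chapter II), and hence so is $\Lambda$. The norm comparisons and the bijection follow from the multipliers. Orthogonality to $\mathcal P$ follows from parity.

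(ii) Interpolation gives $|\Phi|_s\le C\rho^{-s}$. Now use (i).

(iii) If $\vartheta$ is the angle between $w$ and $w'$, the inner product is a constant times $\int_0^{2\pi}\psi(\cos u)\psi(\cos(u-\vartheta))\,du$. Splitting the integral at the sign changes shows that it is smooth in $\vartheta\in[0,\pi]$. Now differentiate $\vartheta=\arccos(w^Tw')$.

(iv) Let $y$ be the center of the cap. If $|y^Tx|>\rho$, then $\operatorname{sign}(w^Tx)$ is constant on the cap, so $T\zeta(x)=0$. Otherwise $|T\zeta(x)|\le(2\rho)^k\|\zeta\|_1$. □

**Proof of Theorem 2.3:** Put $\zeta=\nu_o-\nu$ and suppose first that $h\le1/8$. We split $\zeta$ into local pieces and then select a bounded number of them.

Let $\rho_j=2^jh$ for $0\le j\le J$, where $1/16<\rho_J\le1/8$. At each scale take a smooth nonnegative partition of unity $\{\varphi_{j,i}\}_i$ supported in $O(\rho_j^{-d})$ caps of radius $\rho_j$ with bounded overlap. Its derivatives of order $m$ can be taken to be $O(\rho_j^{-m})$.

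In coordinates $w=(w',w_{d+1})$ centered on a cap, the elements of $\mathcal P$ are $w_{d+1}^k$ times polynomials of degree at most $k$ in $w'/(\rho_jw_{d+1})$. A fixed unisolvent set in this variable gives nodes $y_a$ in the cap and a Lagrange basis $\ell_a$ of $\mathcal P$. On the cap, the derivatives of $\ell_a$ of order $m$ are $O(\rho_j^{-m})$. For a measure $\omega$ on the cap put
$$I_{j,i}\omega=\sum_a\Big(\int\ell_a\,d\omega\Big)\delta_{y_a}.$$
Then $\omega-I_{j,i}\omega$ annihilates $\mathcal P$. Telescoping gives
$$\zeta=\sum_i(1-I_{0,i})(\varphi_{0,i}\zeta)+\sum_{j<J}\sum_{i,i'}(I_{j,i}-I_{j+1,i'})(\varphi_{j,i}\varphi_{j+1,i'}\zeta)+\sum_iI_{J,i}(\varphi_{J,i}\zeta).$$
There are $O(h^{-d})$ nonzero pieces.

Consider the sum of the absolute weights of the atoms created at level $j$. Inserting their signs writes it as $\int\Phi\,d\zeta$, with $\Phi$ as in Lemma A(ii). So it is at most $C\rho_j^{-s}D$.

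In each piece of the first sum, replace $\varphi_{0,i}\nu_o$ by a measure with at most $\dim\mathcal P+2$ atoms in the same cap. By Carathéodory's theorem we can do this without increasing total variation, while preserving the integrals of $\mathcal P$ and of $w\mapsto\langle z,\psi_w\rangle_Q$.

The pieces now have the form $\zeta_l=\omega_l-\varphi_l\nu$, where $\varphi_l\ge0$, $\sum\varphi_l=1$, and each $\omega_l$ has a bounded number of atoms. Outside the first sum, $\varphi_l=0$. We have
$$\sum_l\langle z,T\zeta_l\rangle_Q=\langle z,T\zeta\rangle_Q,\qquad\sum_l\|\omega_l\|_1\le\|\nu_o\|_1+C_1h^{-s}D.$$
Apply Lemma A(iv) to the first two sums, and $\|T\omega\|_Q\le\|\omega\|_1$ to the last. Since $\sum_j\rho_j^{\alpha-s}\le Ch^{\alpha-s}$,
$$\sum_l\|T\zeta_l\|_Q\le Ch^\alpha\big(\|\nu\|_1+\|\nu_o\|_1+h^{-s}D\big).$$
If $h>1/8$, the same three relations hold with a single piece, obtained by applying Carathéodory's theorem to $\nu_o$.

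Now consider vectors $(x_l)$ with $0\le x_l\le1$ for which the four sums
$$\sum x_l,\quad\sum x_l\langle z,T\zeta_l\rangle_Q,\quad\sum x_l\big(\|\omega_l\|_1-\|\varphi_l\nu\|_1\big),\quad\sum x_l\|T\zeta_l\|_Q$$
have the same values as at $x_l\equiv\tau$. A vertex of this polytope has at most four coordinates in $(0,1)$. Because $\sum x_l\le C\tau h^{-d}\le C$, it has a bounded number of nonzero coordinates.

At such a vertex put $\nu'=\nu+\sum x_l\zeta_l$. Since $1-\sum x_l\varphi_l\ge0$, the third sum bounds $\|\nu'\|_1-\|\nu\|_1$ from above. This proves (2.4). The second and fourth sums give (2.3) and (2.5). Finally, symmetrize $\nu'$. □

**Proof of Corollary 2.4:** (a) We may assume $D>0$. Choose $h$ so that $C_1h^{-s}D=B-B_o$. Then $h\asymp D^{1/s}$ is bounded. Apply Theorem 2.3 with the residual $z-T\nu$ and $\tau=c'h^d$. We get $\|\nu'\|_1\le B$, and the loss falls by at least $\tau D^2-C\tau^2h^{2\alpha}$. Since $2s=d+2\alpha$, this is at least $ch^{2s+d}$ when $c'$ is small.

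(b) Start at $\nu=0$ and iterate (a) with $Q=\mu$ and $z=T\nu_o$. Each step adds at most $K$ units and increases $D^{-d/s}$ by at least a positive constant.

(c) Place $4r$ disjoint caps of radius $\rho=cr^{-1/d}$ in the given cap. At least $2r$ of them contain no atom of $\nu$. Let $\Phi$ be a sum of nonnegative smooth bumps of height one on these caps. Then $\int\Phi\,d(\nu_o-\nu)\ge c$, and Lemma A(ii) gives $D\ge c\rho^s$. □

**Proof of Theorem 3.1:** Write $\hat\theta_n=\hat p+g$, where $g$ is the hidden layer part. If $\hat\theta_n\pm\tau u$ is an allowed competitor for all small $\tau$, Assumptions 3.2 and 3.3 give $S(u)=0$. This applies to $u\in\mathcal L$.

If $g$ has $r$ nonzero coefficients, obtain $g'$ from Lemma 2.1. Otherwise put $g'=g$. Small moves along $\pm(g'-g)$ preserve the sum of absolute weights, so $S(g'-g)=0$.

With $\tau=2\pi_r$, the networks $\hat p+(1-\tau)g'\pm\tau B\psi_w$ are allowed competitors. Each is within $4B\pi_r+2B\tau=8B\pi_r$ of $\hat\theta_n$ in $L_2(Q)$. Hence
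$$\tau\big(B\|S\|_A-S(g)\big)\le32M_oB^2\pi_r^2.$$
Finally, $S(g)=S(\theta_o)+S(\hat\theta_n-\theta_o)\le B_o\|S\|_A+S(\hat\theta_n-\theta_o)$. □

**Proof of Theorem 3.2:** Adjoin a basis of $\mathcal L$ to $A$. For $\phi,\phi'$ in the enlarged class, let $Z_n(\phi,\phi')$ be $\sqrt n$ times the centered sample mean of $\phi\phi'$. We also allow $\phi'=e$, and we extend $Z_n$ bilinearly to mixtures.

We use Theorem 2.1 of Arcones and Yu (1994). Under the mixing rate in Assumption 3.4, the empirical process of a measurable VC subgraph class with an $L_q$ envelope converges weakly to a Gaussian process with bounded, uniformly $L_2$-continuous paths. Thus $Z_n$ is bounded in probability and asymptotically equicontinuous.

We claim that if $\delta_n\to0$, then
$$\sup\{|Z_n(T\nu,\phi')|:\ \|\nu\|_1\le R,\ \|T\nu\|\le\delta_n,\ \text{all }\phi'\}=o_P(1).\tag{A.1}$$
Given $\varepsilon>0$, partition the index set into finitely many sets $W_i$ of small $L_2(\mu)$ diameter. Do this so that, with limiting probability at least $1-\varepsilon$, replacing the arguments of $Z_n$ by representatives $\phi_i$ changes it by at most $\varepsilon$. Up to $R\varepsilon$, the quantity in (A.1) then depends on $\nu$ only through the bounded vector $(\nu(W_i))_i$.

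Choose nonrandom measures $\nu_l$ from the set in (A.1) whose vectors form an $\varepsilon'$-net. Their number is bounded in $n$. The supremum is at most
$$\max_{l,j}|Z_n(T\nu_l,\phi_j')|+2R\varepsilon+\varepsilon'O_P(1).$$
By the covariance inequality for mixing sequences, each term in the maximum has variance at most $C\|\phi_j'T\nu_l\|_{L_q}^2$. This tends to zero by uniform integrability. Letting $\varepsilon'\to0$ and then $\varepsilon\to0$ proves (A.1).

By translation we may take $\theta_o\in V(B_o)$. Put $f=\hat\theta_n-\theta_o$. The function $\hat p$ is the empirical projection of $Y-g$ on $\mathcal L$, so its coefficients are $O_P(1)$. Hence $f$ is a mixture of total variation $O_P(1)$.

Inequality (3.1) and the boundedness of $Z_n$ first give $\|f\|^2=O_P(n^{-1/2})$. By (A.1), the quantities $\langle e,f\rangle_n$, $\|f\|_n^2-\|f\|^2$ and $\sup_v|\langle v,f\rangle_n-\langle v,f\rangle|$ are then all $o_P(n^{-1/2})$. A second use of (3.1) gives $\|S\|_A+\|f\|^2=o_P(n^{-1/2})$. Now (3.2) follows from $\langle v,f\rangle_n=\langle v,e\rangle_n-S(v)$. The argument is uniform because $Z_n$ does not involve $\theta_o$. □

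**Proof of Theorem 4.1:** Theorem 3.2 and Assumption 4.1 give $\gamma(\hat\theta_n)-\gamma(\theta_o)=\langle v^*,e\rangle_n+o_P(n^{-1/2})$. Apply the central limit theorem just cited to the single function $v^*e$. □

Assumption 4.2 is in force from now on. We take $\theta_o=T\nu_o$ with $\|\nu_o\|_1\le B_o$, and write
$$r=r_n,\quad\eta=\eta_r,\quad\epsilon_n=(\log n/n)^{1/2},\quad\hat\theta_n=\hat p+T\hat\nu,\quad f=\hat\theta_n-\theta_o.$$
Repeated and antipodal units are merged, and zero weights are dropped. The first order conditions for the output weights give $\lambda\ge0$ with
$$S(\psi_{\hat w_j})=\lambda\operatorname{sign}\hat\beta_j,\qquad S(T\hat\nu)=\lambda B.\tag{A.2}$$

**Lemma B:** *Fix a sufficiently large $R$. There are events $\Omega_n$, with probability tending to one uniformly in $\theta_o$, on which the following hold.*

(i) *The measure $\mu_n$ is $\epsilon_n$-regular, and $\|\hat p\|_\infty\le R$.*

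(ii) *Let $\mathcal G$ consist of the functions $p+T\zeta$ with $p\in\mathcal L$, $\|p\|_\infty\le R$ and $\|\zeta\|_1\le R$. Suppose $F$ or $F+\theta_o$ is an element of $\mathcal G$ with at most $N$ units, where $1\le N\le n$. Then for all $g\in\mathcal G$,*
$$|\langle e,F\rangle_n|+|\langle g,F\rangle_n-\langle g,F\rangle|+\big|\|F\|_n^2-\|F\|^2\big|\le C\big(\sqrt N\epsilon_n\|F\|+N\epsilon_n^2\big).\tag{A.3}$$

(iii) *If $r\le n$, then*
$$\sup_w|\langle\psi_w,f\rangle|\le C(\eta+\epsilon_n),\qquad\|f\|\le C\sqrt r\,(\eta+\epsilon_n).\tag{A.4}$$

**Proof:** (i) Slabs form a VC class, which gives regularity. The bound on $\hat p$ follows from $\|\hat p\|_n\le\|e\|_n+2B$ and convergence of the Gram matrix of $\mathcal L$.

(ii) By linearity it suffices to let $g$ be a unit or a basis element of $\mathcal L$. The third term then follows from the second.

Round all parameters to grids of mesh $n^{-2}$. This leaves at most $n^{CN}$ pairs $(F,g)$. The functions $F$ and $g$ are uniformly bounded and $e$ is Gaussian, so Bernstein's inequality and a union bound give (A.3) for all these pairs and all $N$.

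It remains to bound the rounding error. With probability tending to one, $\max_t|e_t|\le\log n$, and each slab $\{|y^Tx|\le n^{-2}\}$ with $y$ in the grid contains at most $2d$ observations. Indeed, the second event fails with probability at most $Cn^{2d}(C/n)^{2d+1}$. Outside its slab, rounding changes a unit by $O(n^{-2})$, even when $k=0$. Rounding therefore changes the inner products by $O(\epsilon_n^2)$ and $\|F\|$ by $O(1/n)$.

(iii) The case $N=1$ and linearity bound $\langle e,f\rangle_n$, $\langle e,\psi_w\rangle_n$ and $\langle f,\psi_w\rangle_n-\langle f,\psi_w\rangle$ by $C\epsilon_n$. The first claim follows from (3.1) and Theorem 2.2.

For the second, let $\theta_o+F$ be the approximant in Corollary 2.4(b). Optimality gives $\|f\|_n^2\le\|F\|_n^2+2\langle e,f-F\rangle_n$. Applying (A.3) with $N=r$ yields $\|f\|^2\le C(\|F\|^2+r\epsilon_n^2)$. □

**Proof of Theorem 4.4(a):** The hypothesis says that $\eta\le\kappa\epsilon_n$, where $\kappa\le1$ can be made small by taking $c^*$ large. Along sample sizes with $\eta\le n^{-1/2}/\log n$, Theorem 3.2 applies. Along the others, $r\le n^{1/2-c}$ for some $c=c(d,k)>0$, and we work on $\Omega_n$.

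By (A.4), $\|f\|\le C\sqrt r\epsilon_n=o(n^{-1/4})$. Then (A.3) and the orthogonality in Lemma A(i) give
$$S(T(\nu_o-\hat\nu))\ge-Cr\epsilon_n^2,\qquad\sup_{g\in\mathcal G}|\langle g,f\rangle_n-\langle g,f\rangle|\le Cr\epsilon_n^2.\tag{A.5}$$
It therefore suffices to prove $\|S\|_A=o(n^{-1/2})$.

*Step 1: An exchange inequality.* We show that there is $a=a(d,k)>0$ such that, for each fixed $K'$,
$$|S(\phi)|\le C_{K'}\big(\eta\|\phi\|_n+n^{-1/2-a}\big)\tag{A.6}$$
whenever $\phi=T\omega$, $\|\omega\|_1\le1$, and $\omega$ has at most $K'$ units.

Apply Lemma 2.1 at most $K+K'$ times, with $Q=(\mu+\mu_n)/2$. This gives $\nu$ with at most $r-K-K'$ units and $\|\nu\|_1\le B$. The function $T(\nu-\hat\nu)$ has norm at most $C\eta$ under both $\mu$ and $\mu_n$. By (A.2), its score is zero.

Apply Theorem 2.3 to $\nu$ with $Q=\mu_n$, $z=Y-\hat\theta_n$, and
$$h=n^{-1/(8s)},\qquad\tau=\eta/(h^\alpha+\|\phi\|_n).$$
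Here $\tau\le h^d$ because $\eta\le n^{-1/4}=h^{2s}\le h^{d+\alpha}$. Also $h^{-s}D\to0$. With $b=(B-B_o)/2$, (2.4) gives $\|\nu'\|_1\le B-\tau b$ for large $n$.

Both networks $\hat p+T(\nu'\pm\tau b\omega)$ thus belong to $G(r,B)$. Optimality, (2.3), (2.5) and (A.5) give
$$2\tau\big(b|S(\phi)|-Cr\epsilon_n^2\big)\le C\big(\eta+\tau h^\alpha+\tau\|\phi\|_n\big)^2=4C\eta^2.$$
This proves (A.6), since $\eta h^\alpha+r\epsilon_n^2=O(n^{-1/2-a})$ for some $a>0$.

*Step 2: The fitted units are dense.* Put
$$a'=\min\{1/4,\ a/(2\alpha)\},\quad H=n^{-a'},\quad M=\lceil2/a'\rceil,\quad\rho=(\log n)^{-2}.$$
Define real numbers $b_m$ by
$$\sum_mb_mz^m=2^{-M-k-1}(z-1)^M\prod_{l=0}^k\big(z-e^{\mathrm i(k-2l)H}\big).$$
Then $\sum|b_m|\le1$ and $|b_0|=2^{-M-k-1}$.

For $y\in\mathbb S$ take a great circle $w(\vartheta)=y\cos\vartheta+y'\sin\vartheta$. In $[0,\rho]$ place $\lceil n^{a'/2}\rceil$ disjoint closed intervals of length $(M+k+1)H$, with left endpoints $\vartheta_i$. Put
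$$\phi_i=\sum_mb_m\psi_{w(\vartheta_i+mH)}.$$
The weights $b_m$ annihilate $\vartheta\mapsto(w(\vartheta)^Tx)^k$. So $\phi_i(x)=0$ unless $w(\vartheta)^Tx$ has a zero in the $i$-th interval. The $\phi_i$ therefore have disjoint supports of measure $O(H)$, and $|\phi_i|\le CH^k$.

If the zero lies between the first two nodes, then $|\phi_i(x)|=|b_0|\,|w(\vartheta_i)^Tx|^k$. Thus $|\phi_i|\ge cH^k$ on a set of measure at least $cH$. By Hoeffding's inequality, $\|\phi_i\|_n\asymp H^\alpha$ for all $i$, except with probability at most $C\exp(-cn^{1/2})$.

Given the inputs, the variables $\langle e,\phi_i\rangle_n$ are independent $N(0,\sigma^2\|\phi_i\|_n^2/n)$. Whatever the value of $\langle\theta_o,\phi_i\rangle$, the event
$$|\langle e,\phi_i\rangle_n+\langle\theta_o,\phi_i\rangle|\ge\tfrac12\sigma\sqrt{a'}\,\epsilon_n\|\phi_i\|_n\tag{A.7}$$
has probability at least $n^{-a'/4}$ for large $n$. It fails for all $i$ with probability at most $\exp(-n^{a'/4})$. We may therefore assume that it holds for some $i$ at every $y$ in a $\rho$-net of $\mathbb S$ of size $O(\rho^{-d})$.

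Suppose $U(y,3\rho)$ contains no fitted unit. The factor $(z-1)^M$ and Lemma A(iii) give
$$|\langle\hat\theta_n,\phi_i\rangle|\le CH^M\rho^{-2M}\le1/n.$$
By (A.5), the left side of (A.7) then equals $|S(\phi_i)|+O(n^{-1/2-a})$. Since $n^{-1/2-a}=o(\epsilon_nH^\alpha)$, this contradicts (A.6) when $\kappa$ is small. So every $w$ is within $4\rho$ of a fitted unit or its antipode.

*Step 3: The score.* If $|w-w'|\le4\rho$, regularity of $\mu_n$ gives $\|\psi_w-\psi_{w'}\|_n\le C\rho^{1/2}$. By (A.2) and (A.6),
$$\|S\|_A\le\lambda+C\epsilon_n\rho^{1/2}+Cn^{-1/2-a}=\lambda+o(n^{-1/2}).$$
By (A.2) and (A.5), $\lambda B\le B_o\|S\|_A+Cr\epsilon_n^2$. Since $B_o<B$, these inequalities give $\|S\|_A=o(n^{-1/2})$. All the bounds are uniform in $\theta_o$. □

**Proof of Proposition 4.5:** The hypothesis says that $\epsilon_n\le\kappa\eta$, where $\kappa\le1$ can be made small by taking $c_*$ small. We argue deterministically on $\Omega_n$. Once $\kappa$ is small enough for Step 1, the constants $c$ and $C$ do not depend on $\kappa$ or $\rho$.

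*Step 1: Freed units can be put to use.* Let $\nu$ have at most $r$ units and $\|\nu\|_1\le B$. Corollary 2.4(c) gives $D\ge c\sqrt r\eta$. By (A.3),
$$\langle Y-\hat p-T\nu,T(\nu_o-\nu)\rangle_n\ge D^2-C\big(\sqrt r\epsilon_nD+r\epsilon_n^2\big)\ge D^2/2$$
when $\kappa$ is small. Also $D^{1/s}\ge cr^{-1/d}\ge c\epsilon_n$, so $\mu_n$ is $D^{1/s}$-regular. By Corollary 2.4(a), $K$ more units lower the empirical loss by at least $c\eta^2$.

If $\nu$ has at most $r-N$ units, we can repeat this $\lfloor N/K\rfloor$ times without leaving $G(r,B)$. Optimality of $\hat\theta_n$ gives
$$\|Y-\hat p-T\nu\|_n^2-\|Y-\hat\theta_n\|_n^2\ge c\eta^2\lfloor N/K\rfloor.\tag{A.8}$$

*Step 2: Localization.* Put $u=\hat\nu-\nu_1$, so that $u=\hat\nu$ on $U(y,\rho)$. By (A.4) and Lemma A(i),
$$|u|_{-2s}\le C\eta.\tag{A.9}$$
For $j\ge0$ let $U_j=U(y,\rho(1-2^{-j-1}))$, and let $N_j$ be the number of fitted units in $U_j$. Choose smooth even cutoffs $0\le\chi_j\le1$ that equal one on $U_j$, are supported in $U_{j+1}$, and have derivatives of order $m$ bounded by $C(2^j/\rho)^m$.

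We use a standard fact of pseudodifferential calculus (Shubin, 2001, Chapter I). If $P$ has order $a$, its $m$-fold commutator with multiplication by $\chi$ maps $H^b$ to $H^{b-a+m}$. Its norm is at most $C\|\chi\|_{C^l}^m$ for some finite $l$. Multiplication by $\chi$ has norm at most $C\|\chi\|_{C^l}$ on $H^b$.

Hence there is $M=M(d,k)$ such that all the operators below have norm at most $C\Gamma_j$, where $\Gamma_j=(2^j/\rho)^M$. Define
$$F_j=T(\chi_j^2\hat\nu),\qquad x_j=\|\Lambda(\chi_ju)\|,\qquad b_j=\Gamma_j\big(|\chi_{j+2}u|_{-s-1}+\eta\big).$$
The identity $\Lambda(\chi_j^2u)=\chi_j\Lambda(\chi_ju)+[\Lambda,\chi_j]\chi_j(\chi_{j+2}u)$ gives
$$\|F_j\|\le x_j+Cb_j.\tag{A.10}$$

Next, $\langle Tu,F_j\rangle=x_j^2+\langle[\chi_j,\Lambda^2]u,\chi_ju\rangle$, and
$$[\chi_j,\Lambda^2]u=[\chi_j,\Lambda^2](\chi_{j+2}u)+\chi_j\Lambda^2(1-\chi_{j+2})u.$$
The first term has $H^s$ norm at most $Cb_j$. In the second, we may replace $\Lambda^2$ by its $\lceil s\rceil$-fold commutator with $\chi_{j+1}$, because $\chi_j\chi_{j+1}=\chi_j$ and $\chi_{j+1}(1-\chi_{j+2})=0$. The resulting operator maps $H^{-2s}$ to $H^s$, so by (A.9) this term also has $H^s$ norm at most $Cb_j$. Thus
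$$\langle Tu,F_j\rangle\ge x_j^2-Cx_jb_j.\tag{A.11}$$

*Step 3: A recursion for the number of units.* By (A.2), $S(F_j)\ge0$. Put
$$E_j=x_j^2+S(F_j)+N_j\eta^2,\qquad m_j^2=N_{j+1}\epsilon_n^2\le\kappa^2E_{j+1}.$$
The network $F_j$ has at most $N_{j+1}$ units, and $f=\hat p+Tu-T\nu_2$. So (A.3) gives
$$S(F_j)+\langle Tu,F_j\rangle\le\eta\|F_j\|+C\big(m_j\|F_j\|+m_j^2\big).$$
Together with (A.10), (A.11) and $\eta\le b_j$, this yields $x_j^2+S(F_j)\le C(b_j^2+m_j^2)$.

The measure $(1-\chi_j^2)\hat\nu$ has at most $r-N_j$ units and total variation at most $B$. By (A.8) and (A.3),
$$c\eta^2\lfloor N_j/K\rfloor\le2S(F_j)+\|F_j\|_n^2\le2S(F_j)+2\|F_j\|^2+Cm_j^2.$$
Combining these bounds gives
$$E_j\le C\big(b_j^2+\kappa^2E_{j+1}\big).$$

Since $s\ge1$, splitting the spectrum at frequency $L\ge1$ and using (A.9) gives
$$|\chi_{j+2}u|_{-s-1}\le CL^{-1}x_{j+2}+CL^{s-1}\Gamma_j\eta.$$
Take $L=\Gamma_j/\kappa$. We obtain
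$$E_j\le C\kappa^2(E_{j+1}+E_{j+2})+C\kappa^{2-2s}\Gamma_j^{2s+2}\eta^2.\tag{A.12}$$

Put $\delta=2^{-M(2s+2)-1}$. Fix $\kappa$ so small that $C\kappa^2(\delta^{-1}+\delta^{-2})\le1/2$. This choice does not depend on $\rho$. For each sample the sequence $E_j$ is bounded, so we may multiply (A.12) by $\delta^j$ and sum over $j$. This gives
$$N_0\eta^2\le\sum_j\delta^jE_j\le C\kappa^{2-2s}\rho^{-M(2s+2)}\eta^2.$$
Since $U_0=U(y,\rho/2)$, the proposition follows. □

**Proof of Theorem 4.4(b):** The upper bounds are (A.4).

For the lower bound, fix a smooth symmetric density $\nu_*$ with $\|\nu_*\|_1=B_o/2$ that is positive on a closed cap and vanishes on some $U(y,\rho)$. This fixes $c_0$, and hence $c_*$. Choose $J\ge N(\rho)/\varepsilon$ nonzero smooth symmetric functions $\varphi_l$ with disjoint supports in $U(y,\rho/2)$. Let $\omega$ be a positive multiple of $\sum_l\varphi_l$ with $\|\omega\|_1\le\min(1,B_o/2)$. Put $\theta_*=T\nu_*$ and $g=T\omega$.

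By Lemma A(i) there are smooth symmetric $v_l$ with $Tv_l=\varphi_l/\int\varphi_l\,d\omega$. Since $\psi_w(x)=\psi_x(w)$,
$$\langle v_l,p+T\nu\rangle=\int\varphi_l\,d\nu\Big/\int\varphi_l\,d\omega\qquad(p\in\mathcal L).$$
At the target $\theta_*+\eta g$, this equals $\eta$. At $\hat\theta_n$, it is zero unless the support of $\varphi_l$ contains a fitted unit. By Proposition 4.5, on $\Omega_n$ this happens for at most $N(\rho)\le\varepsilon J$ indices. □

**Proof of Theorem 4.4(c):** Choose disjoint sets $U(y_i,\rho_i)\subset U(y,\rho)$, $i\ge1$. In the $i$-th set, carry out the preceding construction with $\varepsilon=1/i$, obtaining $\omega_i$ and $v_{i,l}$. Choose $0<b_i\le2^{-i}$ so that $b_i\omega_i$ and all the $b_iv_{i,l}$ have $C^i$ norm at most $2^{-i}$.

Because $\sqrt n\,\eta_{r_n}\to\infty$, we can choose increasing $n_i$ such that $\eta^{(i)}=\eta_{r_{n_i}}$ satisfies $b_i^2\sqrt{n_i}\,\eta^{(i)}\ge i$. The target
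$$\theta_o=T\Big(\nu_*+\sum_ib_i\eta^{(i)}\omega_i\Big)$$
is $C^\infty$ and belongs to $V(B_o)$.

At sample size $n_i$, Proposition 4.5 applies to $U(y_i,\rho_i)$ with $\nu_2=b_i\eta^{(i)}\omega_i$. Averaging over $l$, we find a nonrandom $l_i$ such that $u_i=b_iv_{i,l_i}$ satisfies
$$P\big(\sqrt{n_i}\,|\langle u_i,\hat\theta_{n_i}-\theta_o\rangle|\ge i\big)\ge1-1/i-P(\Omega_{n_i}^c)\to1.$$

Let $v=\sum_i\xi_iu_i$, with independent random signs $\xi_i$. Every realization is smooth and symmetric. Given the data and the other signs, at least one value of $\xi_i$ makes the absolute error for $v$ at least as large as that for $u_i$. By the reverse Fatou lemma, some fixed choice of signs therefore has
$$\limsup_iP\big(\sqrt{n_i}\,|\langle v,\hat\theta_{n_i}-\theta_o\rangle|\ge i\big)\ge1/2.\qquad\square$$
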